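\documentclass[11pt]{amsart}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{Kaczmarz Algorithm and Riesz Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Czaja and Tanis proved that a Riesz basis of unit vectors for which the Kaczmarz algorithm recovers every vector is orthonormal. We deduce this in a few lines from the definition of the algorithm, with no auxiliary sequence, matrix or induction. We also give a sharp stable form: if a Riesz basis of unit vectors recovers every vector with relative error at most $\varepsilon<1$, then $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$ are Riesz bounds for it. As an application, we recover the description of the bounded matrices $A$ with nonzero rows for which the algorithm solves $Ax=b$ for every $b\in\ell^2$.
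\end{abstract}

\maketitle

\section{Introduction}

The method that Kaczmarz \cite{K} published in 1937 solves a finite linear system by projecting onto the hyperplanes of its equations, one after another. It was carried over to infinite systems by McCormick \cite{McC}. The version considered here dates from 2001 and is due to Kwapie\'n and Mycielski \cite{KM}. Let $\{e_n\}_{n=0}^\infty$ be unit vectors in a Hilbert space $\HH$. For $x\in\HH$, put $x_{-1}=0$ and
\begin{equation}\label{alg}
\forall\; n\ge 0,\quad x_n=x_{n-1}+c_ne_n,\quad\text{where } c_n=\langle x-x_{n-1},e_n\rangle .
\end{equation}
One calls $\{e_n\}$ \emph{effective} when $x_n\to x$ for every $x\in\HH$.

Kwapie\'n and Mycielski studied this property through the auxiliary vectors $g_n=e_n-\sum_{i<n}\langle e_n,e_i\rangle g_i$, which form a Parseval frame exactly when $\{e_n\}$ is effective. Haller and Szwarc \cite{HS} found a second criterion, which asks that a triangular matrix computed from the Gram matrix be a partial isometry. Using that criterion and a matrix identity from \cite{HS}, Czaja and Tanis \cite[Theorem 4.3]{CT} proved that \emph{an effective sequence is a Riesz basis if and only if it is an orthonormal basis}. Effectiveness can therefore be destroyed by arbitrarily small perturbations, and this was a motivation for the dual algorithm of \cite{ACHVW}.

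The simplest earlier proof that we know is that of Alpay, Berner and Weber \cite[Lemma 3.4 and Theorem 3.6]{ABW}. It is written for Hilbert $C^*$-modules, and it assumes only uniqueness of expansions in place of the Riesz property. They introduce $\{g_n\}$ and prove by induction that $x_n=\sum_{i\le n}\langle x,g_i\rangle e_i$. They then take $x=e_k$ to see that $\{g_n\}$ is biorthogonal to $\{e_n\}$, and they show by a second induction that $g_n=e_n$.

We keep their weaker hypothesis and their idea of applying uniqueness to the expansion of $e_k$. Our contribution is that the remaining steps can all be removed. The error $x-x_n$ is always orthogonal to $e_n$, and when $x=e_k$ and $n<k$, this error is $e_k$ itself. Thus the auxiliary sequence, the formula for $x_n$, the biorthogonality and both inductions are unnecessary.

Section \ref{s:2} fixes the terminology, and Section \ref{s:3} contains the proof. The last two sections are supplements, on which that proof does not depend. In Section \ref{s:4} we find the best Riesz bounds that almost effectiveness forces on a Riesz basis. In Section \ref{s:5} we return to the system $Ax=b$.

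\section{Preliminary Results}\label{s:2}

Inner products are linear in the first variable, and series converge in norm. A \emph{Riesz basis} is the image of an orthonormal basis under a bounded invertible operator. A sequence $\{e_n\}$ is \emph{$\omega$-independent} if $\sum_n a_ne_n=0$ forces all $a_n$ to vanish. Orthonormal bases have this property, and hence so do Riesz bases. A \emph{frame} is a sequence for which there are constants $0<\alpha\le\beta<\infty$ with
\[
\forall\; y\in\HH,\quad \alpha\|y\|^2\le\sum_n|\langle y,e_n\rangle|^2\le\beta\|y\|^2 .
\]
A frame is \emph{exact} if deleting any one of its vectors destroys the frame property. Exact frames are the same as Riesz bases \cite{Ch}, although we will not need this fact; see Remark \ref{r:exact}.

Two standard facts can be read off from \eqref{alg}:
\begin{equation}\label{facts}
x_n=c_0e_0+\dots+c_ne_n
\qquad\text{and}\qquad
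\langle x-x_n,e_n\rangle=c_n-c_n\|e_n\|^2=0 .
\end{equation}
These are all that the proof of Theorem \ref{main} uses. For the supplements, note that $x-x_{n-1}=(x-x_n)+c_ne_n$ is an orthogonal sum. This gives the identity of Kwapie\'n and Mycielski \cite{KM}:
\begin{equation}\label{energy}
\|x\|^2=\|x-x_n\|^2+\sum_{j=0}^n|c_j|^2 .
\end{equation}

\section{Riesz Bases}\label{s:3}

The equivalence of (a) and (b) below is the theorem of Czaja and Tanis. Condition (c) comes from \cite{ABW}.

\begin{theorem}\label{main}
For an effective sequence of unit vectors $\{e_n\}_{n=0}^\infty$ in $\HH$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\{e_n\}$ is an orthonormal basis;
\item[(b)] $\{e_n\}$ is a Riesz basis;
\item[(c)] $\{e_n\}$ is $\omega$-independent.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate. Assume (c), let $n<k$, and run the algorithm on $x=e_k$. Effectiveness says that $e_k=\sum_jc_je_j$, so $c_j=0$ for $j\ne k$. Thus $x_n=0$, and by \eqref{facts},
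\[
\langle e_k,e_n\rangle=\langle x-x_n,e_n\rangle=0 .
\]
So $\{e_n\}$ is orthonormal. It is complete because every $x$ equals $\lim_n x_n$.
\end{proof}

The same lines apply in a Hilbert module over a unital $C^*$-algebra, provided that $\langle e_n,e_n\rangle$ is the identity for all $n$. They therefore also prove the corresponding implication of \cite[Theorem 3.6]{ABW}.

\begin{remark}\label{r:exact}
In \cite{CT}, Riesz bases are defined as exact frames, and one can work from that definition directly. An orthonormal basis is clearly exact. Conversely, let $\{e_n\}$ be an effective frame with $\langle e_k,e_n\rangle\neq0$ for some $n<k$. For $x=e_k$, \eqref{facts} gives $x_n\ne0$, so $c_m\ne0$ for some $m\le n$. Solving $e_k=\sum_jc_je_j$ for $e_m$ yields $e_m=\sum_{j\ne m}d_je_j$, where $d\in\ell^2$ by \eqref{energy}. Hence
\[
\forall\; y\in\HH,\quad |\langle y,e_m\rangle|^2\le\|d\|^2\sum_{j\ne m}|\langle y,e_j\rangle|^2 .
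\]
So $\{e_j\}_{j\ne m}$ is still a frame, with lower bound $\alpha/(1+\|d\|^2)$, and $\{e_n\}$ is not exact.
\end{remark}

\section{Almost Effective Sequences}\label{s:4}

Following \cite{CT}, we call $\{e_n\}$ \emph{almost effective with bound $\varepsilon^2$}, where $0\le\varepsilon<1$, if
\[
\forall\; x\in\HH,\quad \lim_{n\to\infty}\|x-x_n\|\le\varepsilon\|x\| .
\]
The limit exists by \eqref{energy}. Comparing coefficients as before shows that a Riesz basis with this property is nearly orthonormal when $\varepsilon$ is small. The case $\varepsilon=0$ is the implication (b)$\Rightarrow$(a) of Theorem \ref{main}.

\begin{theorem}\label{stable}
Let $0\le\varepsilon<1$, and let $\{e_n\}_{n=0}^\infty$ be a Riesz basis of unit vectors that is almost effective with bound $\varepsilon^2$. Then
\[
\forall\; a\in\ell^2,\quad
\frac{1-\varepsilon}{1+\varepsilon}\,\|a\|^2\le\Big\|\sum_na_ne_n\Big\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\,\|a\|^2 .
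\]
\end{theorem}

\begin{proof}
By \eqref{energy}, the coefficients $c_n$ of any $x$ are square summable, so $Kx=\sum_nc_ne_n=\lim_nx_n$ exists. The map $K$ is linear and $\|I-K\|\le\varepsilon<1$, so $K$ is invertible.

Given $a\ne0$, put $y=\sum_na_ne_n$, $x=K^{-1}y$ and $r=x-y$. Uniqueness of expansions gives $c_n=a_n$ for this $x$, and then \eqref{energy} gives $\|a\|^2=\|x\|^2-\|r\|^2$. Since $\|x\|-\|r\|\le\|y\|\le\|x\|+\|r\|$, we obtain
\[
\frac{\|x\|-\|r\|}{\|x\|+\|r\|}\le\frac{\|y\|^2}{\|a\|^2}\le\frac{\|x\|+\|r\|}{\|x\|-\|r\|}.
\]
It remains to use $\|r\|\le\varepsilon\|x\|$.
\end{proof}

The familiar first order autoregressive sequence shows that neither constant can be improved, for any $\varepsilon$.

\begin{example}
Let $\{u_n\}_{n=0}^\infty$ be an orthonormal basis and let $s=\sqrt{1-\varepsilon^2}$. Define $e_0=u_0$ and $e_n=\varepsilon e_{n-1}+su_n$ for $n\ge1$, so that $\langle e_n,e_m\rangle=\varepsilon^{|n-m|}$. We have $e_n=D(I-\varepsilon V)^{-1}u_n$, where $D=\operatorname{diag}(1,s,s,\dots)$ and $V$ is the backward shift of $\{u_n\}$. Thus $\{e_n\}$ is a Riesz basis of unit vectors.

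For $n\ge1$ we have $x-x_{n-1}\perp e_{n-1}$ and $x_{n-1}\perp u_n$, so $c_n=s\langle x,u_n\rangle$. Also $c_0=\langle x,u_0\rangle$. By \eqref{energy},
\[
\lim_{n\to\infty}\|x-x_n\|^2=\varepsilon^2\sum_{n\ge1}|\langle x,u_n\rangle|^2\le\varepsilon^2\|x\|^2 .
\]
On the other hand, as $N\to\infty$,
\[
\frac1N\Big\|\sum_{n=0}^{N-1}(\pm1)^ne_n\Big\|^2
=\sum_{|m|<N}\Big(1-\frac{|m|}{N}\Big)(\pm\varepsilon)^{|m|}
\longrightarrow\frac{1\pm\varepsilon}{1\mp\varepsilon}.
\]
\end{example}

\section{Applications}\label{s:5}

Consider a bounded matrix $A$ on $\ell^2$ with no zero row. Let $v_n$ be the complex conjugate of its $n$th row, so that $(Ax)_n=\langle x,v_n\rangle$. The Kaczmarz iterates for the system $Ax=b$ are given by $x_{-1}=0$ and
\begin{equation}\label{sys}
\forall\; n\ge0,\quad x_n=x_{n-1}+\frac{b_n-\langle x_{n-1},v_n\rangle}{\|v_n\|^2}\,v_n .
\end{equation}
When $b=Ax$, this is \eqref{alg} with $e_n=v_n/\|v_n\|$. The following statement contains \cite[Corollary 5.2]{CT}. There the rows are assumed to be linearly dense, so that orthogonal rows form an orthogonal basis.

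\begin{corollary}
Let $A$ be a bounded matrix on $\ell^2$ with no zero row. The iterates \eqref{sys} converge to a solution of $Ax=b$ for every $b\in\ell^2$ if and only if $A$ is surjective and its rows are pairwise orthogonal.
\end{corollary}

\begin{proof}
Let $\HH$ be the closed span of $\{e_n\}$. All iterates lie in $\HH$, and $\ker A=\HH^\perp$.

($\Rightarrow$) Surjectivity is part of the hypothesis. If $x\in\HH$ and $b=Ax$, then the limit of the iterates is a solution lying in $\HH$, so it equals $x$. Hence $\{e_n\}$ is effective in $\HH$. Choose $h_k$ so that $Ah_k$ is the $k$th coordinate vector. Then $\langle e_n,h_k\rangle\ne0$ exactly when $n=k$, so pairing a relation $\sum_na_ne_n=0$ with $h_k$ gives $a_k=0$. By Theorem \ref{main}, $\{e_n\}$ is orthonormal.

($\Leftarrow$) Write $b=Ax$ with $x\in\HH$. Since $\{e_n\}$ is an orthonormal basis of $\HH$, we have $c_n=\langle x,e_n\rangle$, and so $x_n\to x$.
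\end{proof}

\begin{thebibliography}{9}

\bibitem{ACHVW} A. Aboud, E. Curl, S. N. Harding, M. Vaughan and E. S. Weber, \emph{The dual Kaczmarz algorithm}, arXiv:1811.00169.

\bibitem{ABW} D. Alpay, C. Berner and E. S. Weber, \emph{The Kaczmarz algorithm in Hilbert $C^*$-modules}, arXiv:2508.13861.

\bibitem{Ch} O. Christensen, \emph{An Introduction to Frames and Riesz Bases}, Birkh\"auser, Boston, 2003.

\bibitem{CT} W. Czaja and J. H. Tanis, \emph{Kaczmarz algorithm and frames}, Int. J. Wavelets Multiresolut. Inf. Process. \textbf{11} (2013), 1350036; arXiv:1409.8310.

\bibitem{HS} R. Haller and R. Szwarc, \emph{Kaczmarz algorithm in Hilbert space}, Studia Math. \textbf{169} (2005), 123--132.

\bibitem{K} S. Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Polon. Sci. Lett. A \textbf{35} (1937), 355--357.

\bibitem{KM} S. Kwapie\'n and J. Mycielski, \emph{On the Kaczmarz algorithm of approximation in infinite-dimensional spaces}, Studia Math. \textbf{148} (2001), 75--86.

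\bibitem{McC} S. F. McCormick, \emph{The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space}, Indiana Univ. Math. J. \textbf{26} (1977), 1137--1150.

\end{thebibliography}

\end{document}
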